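\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\Large The Topology and Complexity of Reny's Weakly Sequentially Rational Equilibria in Deterministic Games of Perfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reny's (1992) weakly sequentially rational equilibrium (WSRE) lies between Nash equilibrium and sequential equilibrium. In a finite game of perfect information without chance moves or payoff ties, both of these are simple: the Nash equilibria with a given outcome form a contractible set, and the sequential equilibrium is unique. Cao and Dang (2025) characterize WSRE by local conditions and use them to list all WSREs of small games. This paper asks what the set of all WSREs can look like in the class of games just described. With two players, the WSREs with a given outcome form an empty or contractible set, and a linear-time test tells which. With three players, a component can retract onto a sphere of any dimension throughout an open set of payoffs, and it is NP-hard to recognize WSRE outcomes or normal-form perfect outcomes. With an unbounded number of players, the WSREs with a given outcome can have the homotopy type of any finite simplicial complex throughout an open set of payoffs, and recognizing WSRE outcomes is $\exists\mathbb{R}$-complete. Finally, for a fixed number of players and payoffs in $[0,1]$, one can either rule out an outcome or support it by a perfect $\gamma$-WSRE in time polynomial in the size of the game and $1/\gamma$.
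\end{abstract}

\section{Introduction}

Backward induction solves every finite game of perfect information (Kuhn~\cite{Kuhn}). If there are no chance moves and no player is indifferent between two terminal histories, it yields the only sequential equilibrium in the sense of Kreps and Wilson~\cite{KW}. Nash equilibria are more numerous, but Demichelis et al.~\cite{DRS} prove that all their components are contractible in generic games of perfect information. Reny~\cite{Reny} objects to the assumption that a player who has deviated will afterwards be regarded as rational. His weakly sequentially rational equilibrium (WSRE) requires a player to optimize only where her own strategy lets her arrive. The concept is implied by Selten's~\cite{Selten} normal-form perfection, and it underlies the definition of forward induction in Govindan and Wilson~\cite{GW}.

Cao and Dang~\cite{CD} replace Reny's global optimality conditions with local ones by means of an auxiliary strategy profile. They introduce an approximation called perfect $\gamma$-WSRE, and they determine all WSREs of two small games. In both games the equilibrium strategies make up a few points and segments. This raises the question of how complicated the set of all WSREs can be. The question is sharpest under perfect information, where beliefs are trivial and the two neighboring concepts are simple, so that any complexity is due to Reny's weakening alone.

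This paper answers the question for finite games of perfect information without chance moves. Let $W(z)$ be the set of WSREs in behavioral strategies that lead to a terminal history $z$. With two players, $W(z)$ is empty or contractible, and one pass through the tree decides which (Theorem~\ref{thm2}). With three players, there are open sets of payoffs on which $W(z)$ has exponentially many components, or a component that retracts onto a sphere of prescribed dimension. Deciding whether $W(z)\ne\emptyset$ is then NP-hard even without ties, and so is deciding whether $z$ is a normal-form perfect outcome (Theorem~\ref{thm3}). When the number of players is unbounded, $W(z)$ can have the homotopy type of any finite simplicial complex on an open set of payoffs. Its nonemptiness is complete for the existential theory of the reals, $\exists\mathbb{R}$, again without ties (Theorem~\ref{thmn}). The reason is that a deviator's later behavior is a free parameter, on which all the other players must agree.

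Universality theorems for Nash equilibria are due to Datta~\cite{Datta} and Balkenborg and Vermeulen~\cite{BV1,BV2}. They use simultaneous moves and special payoffs, since a generic strategic-form game has finitely many equilibria. Theorem~\ref{thmn} prescribes only the homotopy type, but it does so under perfect information and survives all small changes of the payoffs. Among computational results, Hansen et al.~\cite{HMS} show that recognizing perfect equilibria is NP-hard in three-player strategic-form games. Littman et al.~\cite{Littman}, Letchford and Conitzer~\cite{LC}, and Bo\v{s}ansk\'y et al.~\cite{Bos} study optimal equilibria and optimal commitments in game trees. Our two algorithms follow their bottom-up approach. Hansen and S{\o}lvsten~\cite{HS} prove $\exists\mathbb{R}$-completeness for stationary equilibria with payoff demands in seven-player games on acyclic graphs, where a variable is reused by letting several paths enter one node. We borrow their use of threats to enforce inequalities. Our construction needs more players, but it works in a tree without ties, where the subgame perfect equilibrium is unique. We know of no earlier result on the topology of the set of WSREs or on the complexity of recognizing its outcomes.

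Section 2 fixes notation and recalls the local conditions. Sections 3, 4 and 5 treat two, three and many players. Section 6 gives two examples, Section 7 computes a perfect $\gamma$-WSRE with a prescribed outcome, and Section 8 concludes.

\section{WSRE through Local Rationality under Perfect Information}

\subsection{Preliminaries}

Throughout the paper, a \emph{game} is a finite extensive-form game of perfect information without chance moves. It has \emph{no ties} if each $u^i$ is injective on $Z$. In computational statements the tree is listed explicitly and the payoffs are rational numbers in binary. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab}
\begin{tabular}{l|l}
\hline
$N=\{1,\ldots,n\}$, $H$, $Z$ & Players, histories, terminal histories\\
$P(h)$, $C(h)$ & Mover at $h$, set of immediate successors of $h$\\
$\beta_h(c)$ & Probability of moving from $h$ to $c\in C(h)$ in the behavioral profile $\beta$\\
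$u^i(\beta|h)$ & Expected payoff of player $i$ in the subgame at $h$\\
$\D^i(h|\beta)$ & Product of the probabilities of player $i$'s own moves along $h$\\
$W(z)$ & Set of WSREs that lead to $z\in Z$ with probability one\\
\hline
\end{tabular}
\end{table}

\begin{definition}[\textbf{WSRE}, Reny~\cite{Reny}]
A profile $\beta$ is a WSRE if $u^i(\beta|h)\ge u^i(\hat\beta^i,\beta^{-i}|h)$ for every strategy $\hat\beta^i$ whenever $P(h)=i$ and $\D^i(h|\beta)>0$.
\end{definition}

Given $\beta$, let $V^i(h)=\max_{\hat\beta^i}u^i(\hat\beta^i,\beta^{-i}|h)$. This is the value attained by the auxiliary profile in~\cite{CD}. It depends only on $\beta^{-i}$, and
\begin{equation}\label{rec}
V^i(h)=\begin{cases}
u^i(h)&\text{if }h\in Z,\\
\max_{c\in C(h)}V^i(c)&\text{if }P(h)=i,\\
\sum_{c\in C(h)}\beta_h(c)V^i(c)&\text{otherwise.}
\end{cases}
\end{equation}
The first assertion below is Theorem 1 of~\cite{CD} for perfect information.

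\begin{lemma}\label{local}
A profile $\beta$ is a WSRE if and only if
\begin{equation}\label{loc}
\D^i(h|\beta)\,\beta_h(c)\,\bigl(V^i(h)-V^i(c)\bigr)=0\qquad\text{for all }h\notin Z,\ i=P(h),\ c\in C(h).
\end{equation}
If there are no ties, the set of WSREs is the disjoint union of the sets $W(z)$, $z\in Z$.
\end{lemma}

\begin{proof}
Under (\ref{loc}), backward induction gives $u^i(\beta|h)=V^i(h)$ at every $h$ with $\D^i(h|\beta)>0$, whoever moves there. Conversely, if $\beta$ is a WSRE, $P(h)=i$ and $\D^i(h|\beta)>0$, then $V^i(h)=u^i(\beta|h)\le\sum_c\beta_h(c)V^i(c)$, which forces (\ref{loc}). Finally, if a WSRE randomizes at a history reached with positive probability, take a longest such history. Its mover is indifferent between two distinct terminal histories.
\end{proof}

By (\ref{rec}) and (\ref{loc}), each $W(z)$ is compact and semialgebraic. In a game without ties, its components are therefore components of the set of all WSREs.

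An \emph{exit} from $z$ is a history $c$ that is not a prefix of $z$ but whose predecessor is. The mover at the predecessor is the \emph{deviator}. By induction along $z$, a profile leading to $z$ belongs to $W(z)$ if and only if, for every exit $c$ with deviator $i$,
\begin{itemize}
\item[(E1)] $V^i(c)\le u^i(z)$, and
\item[(E2)] every player other than $i$ satisfies (\ref{loc}) in the subgame at $c$.
\end{itemize}
Condition (E1) alone describes the Nash equilibria leading to $z$. Shifting the moves of $i$'s opponents linearly to minimax moves, last histories first, never raises $V^i(c)$. Hence that set is empty or contractible for any number of players, and its emptiness can be tested in linear time.

\subsection{Three Facts on Semialgebraic Sets}

We use the following published results. Contractible sets are understood to be nonempty.
\begin{itemize}
\item[(T1)] A continuous semialgebraic map between compact semialgebraic sets is a homotopy equivalence if all its fibers are contractible (Smale~\cite{Smale}, together with triangulability and Whitehead's theorem).
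\item[(T2)] If $f\ge0$ is a continuous semialgebraic function on a compact semialgebraic set, then $\{f\le t\}$ is homotopy equivalent to $\{f=0\}$ for all small $t>0$ (see \cite{BPR,Durfee}).
\item[(T3)] The parameter space of a semialgebraic family of sets has a finite semialgebraic partition such that members with parameters in the same part are homeomorphic (Hardt~\cite{Hardt}).
\end{itemize}

\section{A Characterization of WSRE Outcomes with Two Players}

Let $N=\{i,j\}$, where $i$ will be the deviator. The security level $m(h)$ of player $j$ equals $u^j(h)$ on $Z$, $\max_c m(c)$ if $P(h)=j$, and $\min_c m(c)$ if $P(h)=i$. Here and below $c$ ranges over $C(h)$. For $\theta\in\mathbb{R}$, define
\[
g^i_\theta(h)=\begin{cases}
u^j(h)&\text{if }h\in Z\text{ and }u^i(h)\le\theta,\\
\max_c g^i_\theta(c)&\text{if }P(h)=i\text{ and }\min_c g^i_\theta(c)>-\infty,\\
\max_c g^i_\theta(c)&\text{if }P(h)=j\text{ and }\max_c g^i_\theta(c)\ge m(h),\\
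-\infty&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm2}
In a two-player game, $W(z)\ne\emptyset$ if and only if $g^i_{u^i(z)}(c)>-\infty$ for every exit $c$ from $z$ with deviator $i$. This can be tested with $O(|H|)$ comparisons, and when it holds $W(z)$ is contractible. In particular, if there are no ties, each WSRE outcome corresponds to exactly one component of WSREs, and that component is contractible.
\end{theorem}

\begin{proof}
The subgames at the exits are disjoint. This gives the time bound, and it shows that $W(z)$ is a product with one factor for each exit. Fix an exit, regard it as the root $\emptyset$, and put $\theta=u^i(z)$ and $g=g^i_\theta$. Let $E$ be the set of profiles of this subgame that satisfy (E1) and (E2). We prove that $E$ is contractible if $g(\emptyset)>-\infty$ and empty otherwise.

The \emph{plan} of a strategy $\beta^j$ is the vector $y(h)=\D^j(h|\beta)$. Plans form a convex polytope (von Stengel~\cite{vS}). The value $V^i(\emptyset)$ is a maximum of linear functions of $y$, so it is a convex function $v(y)$. Define
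\[
b_y(h)=\begin{cases}
u^j(h)&\text{if }h\in Z,\\
\min\{b_y(c):y(c)>0\}&\text{if }P(h)=j\text{ and }y(h)>0,\\
\max_c b_y(c)&\text{otherwise.}
\end{cases}
\]
Call $y$ \emph{supportable} if $b_y(h)\ge m(h)$ for all $h$.\footnote{For a pure plan this compares the best case from following it with what the player can guarantee, as in Li's~\cite{Li} obvious dominance.} The inequality is automatic where $y(h)=0$. Let $Y$ be the set of supportable plans with $v(y)\le\theta$.

\medskip\noindent\textbf{Step 1: $E$ is homotopy equivalent to $Y$.}
Fix a plan $y$. Condition (E2) says that $V^j(c)=V^j(h)$ whenever $P(h)=j$, $c\in C(h)$ and $y(c)>0$. Let $F_h$ be the set of strategies of $i$ in the subgame at $h$ that satisfy all these equalities in that subgame. Backward induction gives $m(h)\le V^j(h)\le b_y(h)$ on $F_h$. So $y$ is supportable if $F_\emptyset\ne\emptyset$.

Now let $y$ be supportable. We claim that $F_h(s)=\{\beta^i\in F_h:V^j(h)=s\}$ is contractible for every $s\in[m(h),b_y(h)]$. For $h\in Z$ it is a point. Assume the claim for the successors of $h$, and let $B=\prod_c[m(c),b_y(c)]$.

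\noindent\textbf{Case (1).} Let $P(h)=i$. Let $T$ be the set of pairs $(p,\sigma)$ of a probability vector $p$ on $C(h)$ and a point $\sigma\in B$ with $p\cdot\sigma=s$. It is nonempty by the intermediate value theorem, since $p\cdot\sigma$ takes the values $m(h)$ and $b_y(h)$. It projects with convex fibers onto the convex set
\[
\Bigl\{p:\sum_c p_c m(c)\le s\le\sum_c p_c b_y(c)\Bigr\}.
\]
The map $\beta^i\mapsto(\beta_h,(V^j(c))_c)$ from $F_h(s)$ to $T$ has the contractible fibers $\prod_cF_c(\sigma_c)$. Two applications of (T1) give the claim.

\noindent\textbf{Case (2).} Let $P(h)=j$. Let $T$ be the set of $\sigma\in B$ such that $\max_c\sigma_c=s$, and $\sigma_c=s$ whenever $y(c)>0$. It contains the point $\sigma^*_c=\min\{s,b_y(c)\}$. Every $\sigma\in T$ satisfies $\sigma\le\sigma^*$, so the segment from $\sigma$ to $\sigma^*$ lies in $T$, and $T$ is contractible. The map $\beta^i\mapsto(V^j(c))_c$ from $F_h(s)$ to $T$ again has fibers $\prod_cF_c(\sigma_c)$, and (T1) gives the claim.

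Applying (T1) to $V^j(\emptyset):F_\emptyset\to[m(\emptyset),b_y(\emptyset)]$ shows that $F_\emptyset$ is contractible. Thus $\beta\mapsto y$ maps $E$ onto $Y$, which is therefore compact and semialgebraic. The fiber over $y$ is the product of $F_\emptyset$ and the simplices at those histories of $j$ where $y$ vanishes. Now (T1) completes the step.

\medskip\noindent\textbf{Step 2: deforming $Y$ into safe plans.}
Call $y$ \emph{safe} if $u^i(z')\le\theta$ for every terminal $z'$ with $y(z')>0$. A safe plan has $v(y)\le\theta$. Backward induction gives two facts.
\begin{itemize}
\item[(a)] If the support of $y'$ is contained in that of $y$, then $b_{y'}\ge b_y$. So $y'$ is supportable if $y$ is.
\item[(b)] If $y$ is safe and supportable, then $g(h)\ge b_y(h)$ wherever $y(h)>0$.
\end{itemize}
For (b) at a history of $j$, note that a successor with $y(c)>0$ has $g(c)\ge b_y(c)\ge b_y(h)\ge m(h)$.

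Let $y\in Y$ be the plan of $\beta^j$. Draw a pure strategy by independent choices from $\beta^j$, and let $\hat y$ be its plan. Then $\hat y$ is safe with positive probability. Indeed, if $j$ always picks a successor with least $V^i$ in the support of $\beta_h$, then $V^i$ never increases along the histories that she allows. Put
\[
\rho(y)=\mathbb{E}[\,\hat y\mid\hat y\text{ is safe}\,].
\]
The law of $\hat y$ depends only on $y$ and is polynomial in $\beta^j$. The map $\beta^j\mapsto y$, from the compact preimage of $Y$ onto $Y$, is a quotient map. Hence $\rho$ is continuous on $Y$. The plan $\rho(y)$ is safe, and its support lies in that of $y$. By (a) and the convexity of $v$, the segment from $y$ to $\rho(y)$ lies in $Y$. In particular, $Y\ne\emptyset$ implies $g(\emptyset)>-\infty$, by (b).

\medskip\noindent\textbf{Step 3: contracting the safe plans.}
Suppose $g(\emptyset)>-\infty$, and let $y^*$ be a pure plan that always picks a successor maximizing $g$. On its support $g$ is finite and $b_{y^*}=g\ge m$. So $y^*$ is safe and belongs to $Y$. Let $y\in Y$ be safe, and let $\bar y=(1-t)y+ty^*$ with $0<t<1$. Where $y(h)=0<y^*(h)$, we have $b_{\bar y}(h)=g(h)$. Where $y(h)>0$, we have $b_{\bar y}(h)=b_y(h)$ by backward induction, because a successor $c$ newly added to the support at a history of $j$ has
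\[
b_{\bar y}(c)=g(c)=g(h)\ge b_y(h)
\]
by (b). Thus $\bar y$ is safe and supportable. Moving linearly from $y$ to $\rho(y)$ and then to $y^*$ contracts $Y$.
\end{proof}

\section{Spheres and NP-Hardness with Three Players}

\subsection{A Ladder Game}

Fix rational numbers $r_1,\ldots,r_L\in(0,\frac12]$. Define continuous nonincreasing functions $\varphi_k:[0,1]\to(0,1]$ and sets $S(x,y)$ by
\[
\varphi_k(t)=\begin{cases}1&\text{if }t\le r_k,\\[2pt] \dfrac{r_k^2}{(1+r_k)t-r_k}&\text{if }t\ge r_k,\end{cases}
\qquad
S(x,y)=\Bigl\{p\in[0,1]^L:\prod_kp_k\ge x,\ \prod_k\varphi_k(p_k)\ge y\Bigr\}.
\]
Given rational $x,y\in(0,1)$ and $0<\varepsilon<\min\{x,y\}$, put $\kappa=\varepsilon/(2L)$, $\delta=\frac14\kappa\min_kr_k^2$ and $M=1/\delta$.

The \emph{ladder game} is played as follows. Player 1 ends the game at $O$ or continues to a history $e$. There player 2 ends it at $T_0$ or continues to $h^3_L$. Then, for $k=L,\ldots,1$:
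\begin{itemize}
\item at $h^3_k$, player 3 ends the game at $T_k$ or continues to $h^2_k$;
\item at $h^2_k$, player 2 turns aside to $s_k$ or, with probability $q_k$, continues to $h^1_k$;
\item at $s_k$, player 1 ends the game at $B^-_k$ or at $B^+_k$;
\item at $h^1_k$, player 1 ends the game at $A_k$ or, with probability $p_k$, continues to $h^3_{k-1}$.
\end{itemize}
The history $h^3_0$ is terminal. We write $p(\beta)=(p_1,\ldots,p_L)$. The nominal payoffs are
\[
\begin{array}{c|ccccccc}
&O&T_0&T_k&B^-_k&B^+_k&A_k&h^3_0\\\hline
u^1&-y&0&0&0&0&-2&-1\\
u^2&0&x&0&-1&2&0&1\\
u^3&0&0&(1-r_k^2)M^k&M^k&M^k&(1+r_k)M^k&0
\end{array}
\]

A profile is normal-form perfect if it is a best reply to every member of a sequence of totally mixed profiles of the normal form that converges to it~\cite{Selten}. The outcome of a normal-form perfect equilibrium is always the outcome of a WSRE~\cite{Reny}.

\begin{lemma}\label{ladder}
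For all payoffs that differ from the nominal ones by at most $\delta$ in each entry:
\begin{itemize}
\item[(i)] $p(\beta)\in S(x-\varepsilon,y-\varepsilon)$ for every $\beta\in W(O)$;
\item[(ii)] there is a continuous map $\sigma:S(x+\varepsilon,y+\varepsilon)\to W(O)$ with $p(\sigma(\bar p))=(1-\kappa)\bar p$, and every $\sigma(\bar p)$ is normal-form perfect.
\end{itemize}
\end{lemma}

\begin{proof}
For every profile, $|V^3(h^3_{k-1})|\le2M^{k-1}=2\delta M^k$. Hence (\ref{rec}) gives
\begin{equation}\label{three}
\Bigl|M^{-k}\bigl(V^3(h^2_k)-u^3(T_k)\bigr)-\bigl[r_k^2-q_k((1+r_k)p_k-r_k)\bigr]\Bigr|\le3\delta.
\end{equation}

(i) Let $c_0$ and $c_k$ be the probabilities of continuing at $e$ and at $h^3_k$. By always continuing, player 1 obtains at least $-c_0\prod_kc_kq_k-\delta$. So (E1) implies
\[
c_0\prod_kc_kq_k\ge y-2\delta>0.
\]
Thus players 2 and 3 continue with positive probability at all their histories, and by (\ref{loc}) continuing is optimal at each of them. For player 2 this gives $x-\delta\le V^2(h^3_L)\le\prod_kc_kp_k+\delta$, so $\prod_kp_k\ge x-\varepsilon$. For player 3 it shows that the square bracket in (\ref{three}) is at least $-3\delta$, so $q_k\le\varphi_k(p_k)+3\delta/r_k^2$. Since all factors lie in $[0,1]$,
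\[
\prod_k\varphi_k(p_k)\ge\prod_kq_k-\tfrac34L\kappa\ge y-2\delta-\tfrac38\varepsilon\ge y-\varepsilon .
\]

(ii) In $\sigma(\bar p)$, let player 1 choose $O$, and set $c_0=c_k=1$, $p_k=(1-\kappa)\bar p_k$ and $q_k=(1-\kappa)\varphi_k(\bar p_k)$. For $k=1,\ldots,L$ in turn, choose the mixture at $s_k$ so that $V^2(s_k)=V^2(h^1_k)$. Inductively $V^2(h^1_k)\in[-\delta,1+\delta]$, so this mixture exists, is unique, is totally mixed, and depends continuously on $\bar p$.

Player 2 is now indifferent at every $h^2_k$. The square bracket in (\ref{three}) is at least $\kappa r_k^2\ge4\delta$, so player 3 strictly prefers to continue. Next,
\[
V^2(h^3_L)\ge\prod_kp_k-\delta\ge x+\tfrac{\varepsilon}{2}-\delta>u^2(T_0).
\]
Finally, $A_k$ is never optimal for player 1, so
\[
V^1(e)\le-\prod_kq_k+\delta\le-y-\tfrac{\varepsilon}{2}+\delta<u^1(O).
\]
Hence $\sigma(\bar p)\in W(O)$.

Now give probability $\tau$ to the unused move at the root, at $e$ and at every $h^3_k$, and readjust the mixtures at the $s_k$ to keep player 2 indifferent. The resulting profiles are totally mixed and converge to $\sigma(\bar p)$ as $\tau\to0$. The strict inequalities above persist for small $\tau$, so each strategy in $\sigma(\bar p)$ is a best reply to these profiles. Independent randomization turns them into the required profiles of the normal form.
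\end{proof}

\subsection{Consequences of the Ladder Game}

\begin{theorem}\label{thm3}
\begin{itemize}
\item[(i)] Given a three-player game without ties and $z\in Z$, it is NP-hard to decide whether $W(z)\ne\emptyset$. It is also NP-hard to decide whether $z$ is the outcome of a normal-form perfect equilibrium.
\item[(ii)] For each $d\ge1$ there are a three-player tree with $O(d)$ histories, a terminal history $z$ and a nonempty open set of payoffs on which $W(z)$ has at least $\binom{2d}{d}$ components.
\item[(iii)] For each $d\ge1$ there are a three-player tree with $O(d)$ histories, a terminal history $z$ and a nonempty open set of payoffs on which a component of $W(z)$ retracts onto a $d$-dimensional sphere.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The problem \textsc{Subset Product} asks, for integers $w_1,\ldots,w_L\ge2$ and $B$, whether some subfamily has product $B$. It is NP-complete \cite[SP14]{GJ}. We may assume $1<B<A$, where $A=\prod_kw_k$. Put
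\[
r_k=\frac1{w_k},\qquad x_0=\frac1B,\qquad y_0=\frac{B^2}{A^2},\qquad\lambda=\frac1{14LA^2},\qquad\varepsilon=\frac{\lambda}{2A^2}.
\]
Form the ladder game with $x=x_0-\varepsilon$ and $y=y_0-\varepsilon$, and break all ties by changes of at most $\delta$. This takes polynomial time.

Suppose that a set $J$ of indices has product $B$. Let $\bar p_k=r_k$ for $k\in J$ and $\bar p_k=1$ otherwise. Then $\bar p\in S(x_0,y_0)$. By Lemma~\ref{ladder}(ii), $O$ is both a WSRE outcome and a normal-form perfect outcome.

Conversely, if $O$ is an outcome of either kind, there is some $\beta\in W(O)$. By Lemma~\ref{ladder}(i), $p=p(\beta)$ satisfies $\prod_kp_k\ge(1-\lambda)x_0$ and $\prod_k\varphi_k(p_k)\ge(1-\lambda)y_0$. Let $\hat p_k$ be a point of $\{r_k,1\}$ nearest to $p_k$, and let $\psi_k=p_k^2\varphi_k(p_k)/r_k^2$. If $p_k\le r_k$, then $1-\psi_k\ge r_k-p_k$. If $p_k\ge r_k$, then
\[
1-\psi_k=\frac{(p_k-r_k)(1-p_k)}{(1+r_k)p_k-r_k}\ge(p_k-r_k)(1-p_k).
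\]
In both cases $0\le\psi_k\le1-\frac14|p_k-\hat p_k|$. Since $A^2x_0^2y_0=1$, we have $\prod_k\psi_k\ge(1-\lambda)^3\ge1-3\lambda$. Therefore
\begin{equation}\label{near}
|p_k-\hat p_k|\le12\lambda\qquad\text{for all }k.
\end{equation}
Moreover, $\prod_k\psi_k\le1$ gives $(\prod_kp_k)^2\le x_0^2/(1-\lambda)$, so $|\prod_kp_k-x_0|\le\lambda$. It follows that
\[
\Bigl|\prod_k\hat p_k-\frac1B\Bigr|\le13L\lambda<\frac1{A^2}.
\]
But $\prod_k\hat p_k=1/B'$, where $B'\le A$ is the product of a subfamily. Hence $B'=B$.

(ii) In the construction above take $L=2d$, $w_k=2$ and $B=2^d$, with any payoffs within $\delta$ of the nominal ones. By (\ref{near}), $\hat p$ is locally constant on $W(O)$. By Lemma~\ref{ladder}(ii), it takes $\binom{2d}{d}$ values.

(iii) Take $L=d+2$ and $r_k=\frac12$, and write $\varphi=\varphi_k$. The substitution $p_k=2^{-t_k}$ identifies
\[
\Sigma=\Bigl\{p\in[\tfrac12,1]^L:\prod_kp_k=\tfrac12\Bigr\}
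\]
with the standard simplex, so its relative boundary $\partial\Sigma$ is a $d$-sphere. The function $\ln\varphi(2^{-t})=-\ln(6\cdot2^{-t}-2)$ is strictly convex on $[0,1]$. Hence $\prod_k\varphi(p_k)$ attains its minimum $y_1$ over $\Sigma$ only at the barycenter, and its minimum $y_2$ over $\partial\Sigma$ is larger. Choose a rational $y\in(y_1,y_2)$. Then choose a rational $0<\varepsilon<\min\{\frac14,y\}$ so small that
\[
y+\varepsilon\le y_2\qquad\text{and}\qquad\varphi\bigl((\tfrac12-2\varepsilon)^{1/L}\bigr)^L<y-\varepsilon,
\]
and put $x=\frac12-\varepsilon$. Then $\partial\Sigma\subseteq S(x+\varepsilon,y+\varepsilon)$. Since $\varphi$ is nonincreasing, no point of $S(x-\varepsilon,y-\varepsilon)$ has all its coordinates equal. So the formula
\[
t_k=\frac{\ln(p_{\max}/p_k)}{\sum_l\ln(p_{\max}/p_l)},\qquad p_{\max}=\max_lp_l,
\]
defines a continuous map $\pi:S(x-\varepsilon,y-\varepsilon)\to\partial\Sigma$. For all payoffs within $\delta$ of the nominal ones, Lemma~\ref{ladder} shows that $\beta\mapsto\pi(p(\beta))$ is defined on $W(O)$ and sends $\sigma(\bar p)$ to $\bar p$ for each $\bar p\in\partial\Sigma$. Thus $\sigma(\partial\Sigma)$ is a $d$-sphere and a retract of the component that contains it.
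\end{proof}

\section{Universality of WSRE with Many Players}

\subsection{A Checking Game}

Let $\mathcal F$ be a finite family of quadratic forms in $m$ variables, and let
\begin{equation}\label{K}
K=\Bigl\{x\in\mathbb{R}^m_+:\sum_kx_k=1,\ f(x)=0\text{ for all }f\in\mathcal F\Bigr\}.
\end{equation}
The players of the \emph{checking game} are player 1, a number $R$ of \emph{checkers}, and one \emph{owner} for each \emph{block} $g=(k,l)\in\{1,\ldots,m\}^2$. Player 1 ends the game at $O$ or continues. Then, for $s=1,\ldots,R$, checker $s$ ends the game at $T_s$ or continues. After the last checker, player 1 picks a block $g$ or one of two terminal histories $z_+$ and $z_-$. In block $g$, the owner picks $a\in\{0,1\}$, player 1 picks $b\in\{0,1\}$, and the game ends at $(g,a,b)$.

Let $Z_0$ consist of $z_+$, $z_-$ and all $(g,a,b)$. We impose the following open conditions on the payoffs.
\begin{itemize}
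\item[(O1)] $u^1(z)<u^1(O)<u^1(T_s)$ for all $z\in Z_0$ and all $s$.
\item[(O2)] Checker $s$ strictly prefers $T_s$ to $T_{s'}$ for all $s'>s$.
\item[(O3)] The payoff of the owner of $g$ strictly increases along $(g,0,0),(g,1,0),(g,1,1),(g,0,1)$.
\end{itemize}
Let $\Omega$ be the compact semialgebraic set of those profiles of the subgame after the last checker in which every owner plays a best reply. Each $\omega\in\Omega$ induces a distribution $\nu=\nu(\omega)$ on $Z_0$. Let $\ell_s(\nu)$ be the linear form whose coefficient at $z\in Z_0$ is checker $s$'s payoff at $z$ minus her payoff at $T_s$. Conditions (O1)--(O3) place no restriction on these forms. Put
\[
\Omega(\ell)=\{\omega\in\Omega:\ell_s(\nu(\omega))\ge0\text{ for }s=1,\ldots,R\}.
\]

\begin{lemma}\label{retract}
Under (O1) and (O2), $W(O)$ deformation retracts onto a copy of $\Omega(\ell)$.
\end{lemma}

\begin{proof}
Let $\beta\in W(O)$. Let $h_s$ be the history of checker $s$, let $c_s$ be her probability of continuing, and let $h_{R+1}$ follow the last checker. We have $V^1(h_1)\le u^1(O)$ and
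\[
V^1(h_s)=(1-c_s)u^1(T_s)+c_sV^1(h_{s+1}).
\]
By (O1) and induction on $s$, it follows that $c_s>0$ and $V^1(h_{s+1})\le V^1(h_s)\le u^1(O)$. So continuing is optimal for every checker.

Raise $c_1$ linearly to $1$, then $c_2$, and so on. While $c_s$ rises, the incentives of checker $s$ and of all later movers are unchanged, and $V^1(h_1)$ falls. An earlier checker already continues with probability one. Her continuation payoff is an average of her payoff at $T_s$ and her value at $h_{s+1}$. It is at least her payoff from stopping, which by (O2) exceeds her payoff at $T_s$. Hence it rises with $c_s$, and the profile stays in $W(O)$.

When all $c_s$ equal $1$, condition (E1) follows from (O1), and (E2) says exactly that the rest of the profile lies in $\Omega(\ell)$.
\end{proof}

\begin{lemma}\label{encode}
There is a number $R$, depending only on $m$ and $|\mathcal F|$ and polynomial in them, with the following property. For any owners' payoffs satisfying (O3), there are forms $\ell_1,\ldots,\ell_R$ such that $\Omega(\ell)$ is homeomorphic to $K$ and each form has distinct nonzero coefficients. For rational data the forms can be found in polynomial time.
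\end{lemma}

\begin{proof}
Since $\nu$ sums to one, any affine inequality in $\nu$ can be imposed with one form, and any affine equation with two. Let $\pi_g$ be the probability that block $g$ is picked, and let $\alpha_g$ be the probability of $a=1$ there. Let $w_g$ and $w'_g$ be the probabilities of $b=1$ after $a=1$ and after $a=0$. By (O3), the owner is indifferent exactly when
\[
w'_g=\xi_g+\zeta_gw_g,
\]
for certain constants $\xi_g,\zeta_g>0$ with $\xi_g+\zeta_g<1$. The quantities $\pi_g$, $\pi_g\alpha_g$ and $\pi_g\alpha_gw_g$ are linear in $\nu$. When the owner is indifferent, so is
\[
\pi_gw_g=\nu(g,1,1)+\bigl(\nu(g,0,1)-\xi_g\pi_g(1-\alpha_g)\bigr)/\zeta_g .
\]

We impose the constraints in four stages.
\begin{enumerate}
\item Require $\pi_g=1/(2m^2)$ for all $g$. Then $\alpha_g$ and $\alpha_gw_g$ are linear in $\nu$.
\item Put $x_k=3\alpha_{kk}-1$, and require $x\ge0$, $\sum_kx_k=1$ and $\alpha_{kl}=\alpha_{kk}$. Now all $\alpha_g$ lie in $[\frac13,\frac23]$. So every owner is indifferent, and $w_g$ is linear in $\nu$.
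\item Require $w_{kl}=\alpha_{ll}$. Then $x_kx_l=9\alpha_{kl}w_{kl}-3\alpha_{kl}-3w_{kl}+1$ is affine in $\nu$, and we can require $f(x)=0$ for all $f\in\mathcal F$.
\item Choose distinct rational numbers $e_{gab}\in(0,1)$, and require the vanishing of
\[
\ell_0(\nu)=\nu(z_+)-\nu(z_-)+\sum_{g,a,b}e_{gab}\,\nu(g,a,b).
\]
The sum lies in $(0,\frac12)$ and $\nu(z_+)+\nu(z_-)=\frac12$. So this equation only determines $\nu(z_+)$ and $\nu(z_-)$, and it makes both positive.
\end{enumerate}
Every $x\in K$ comes from exactly one $\omega\in\Omega$ that meets these requirements. Thus $\omega\mapsto x$ is a continuous bijection from the compact set $\Omega(\ell)$ to $K$, and hence a homeomorphism. Finally, add a large multiple of $\ell_0$ to each form other than $\pm\ell_0$. This leaves $\Omega(\ell)$ unchanged and makes the coefficients of each form distinct and nonzero.
\end{proof}

\subsection{The Universality Theorem}

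\begin{theorem}\label{thmn}
\begin{itemize}
\item[(i)] For every nonempty finite simplicial complex there are a game tree, a terminal history $z$ and a nonempty open set of payoffs on which $W(z)$ is homotopy equivalent to the complex. The number of players depends on the complex.
\item[(ii)] Given a game without ties, with the number of players part of the input, and $z\in Z$, it is $\exists\mathbb{R}$-complete to decide whether $W(z)\ne\emptyset$.
\end{itemize}
Both statements hold for trees in which player 1 moves at most three times along any play and every other player has a single decision history.
\end{theorem}

\begin{proof}
(i) After a barycentric subdivision, a set of vertices spans a simplex exactly when its members are pairwise adjacent. So the complex is homeomorphic to the set $K$ in (\ref{K}), where $\mathcal F$ consists of the products $x_kx_l$ over distinct nonadjacent vertices. Let $\mathcal U$ be the set of payoff vectors of the checking game for which $W(O)$ is homotopy equivalent to $K$. By (T3), $\mathcal U$ is semialgebraic. It therefore has nonempty interior if it has positive Lebesgue measure.

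Fix all payoffs except those of the checkers on $Z_0$, subject to (O1)--(O3). Choosing the remaining payoffs amounts to choosing the $R$ forms. Let $\ell$ be given by Lemma~\ref{encode}, and let $d=(d_1,\ldots,d_R)$ be any forms with positive coefficients. For $t\ge0$,
\[
\Omega(\ell+td)=\{\omega\in\Omega:f_d(\omega)\le t\},\qquad\text{where}\quad f_d=\max\Bigl\{0,\ \max_s\frac{-\ell_s(\nu)}{d_s(\nu)}\Bigr\}.
\]
By (T2) and Lemma~\ref{retract}, the payoffs given by $\ell+td$ belong to $\mathcal U$ for all small $t>0$. So this section of $\mathcal U$ contains an initial segment of every ray in an open cone, and it has positive measure by integration in polar coordinates. The payoffs that we fixed range over a nonempty open set. By Fubini's theorem, $\mathcal U$ has positive measure.

(ii) Equations (\ref{rec}) and (\ref{loc}) give an existential formula of polynomial size, so the problem is in $\exists\mathbb{R}$. Deciding whether the set (\ref{K}) is nonempty, for forms with integer coefficients, is $\exists\mathbb{R}$-complete \cite[Proposition 1]{HS}. Build the checking game with the forms of Lemma~\ref{encode}. Checker $s$ then has distinct payoffs on $Z_0\cup\{T_s\}$. All other payoffs are subject only to (O1)--(O3), so they can be chosen without ties. By Lemmas~\ref{retract} and~\ref{encode}, $W(O)\ne\emptyset$ if and only if $K\ne\emptyset$.
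\end{proof}

\section{Illustrative Examples}

The first example applies the test in Theorem~\ref{thm2}. The second shows on a small tree how a third player destroys contractibility.

\begin{example}
Player 1 ends the game at $O$ or continues. Player 2 then ends it at $T$ or, with probability $q$, continues. Finally player 1 picks $L$ with probability $p$, and $R$ otherwise. The payoffs at $O,T,L,R$ are $(2,3),(0,1),(3,2),(1,0)$, so backward induction leads to $L$. At the only exit $c$ from $O$ we find $m(c)=1$ and $g^1_2(c)=1$. Hence $W(O)$ is contractible, and indeed
\[
W(O)=\{q=0,\ p\le\tfrac12\}\cup\{p=\tfrac12,\ q\le\tfrac23\}.
\]
If $u^2(R)$ is raised to $\frac32$, then $m(c)=\frac32$ and $g^1_2(c)=-\infty$. Now $O$ is a Nash outcome but not a WSRE outcome.
\end{example}

\begin{example}
Players 1, 2 and 3 may in turn end the game at $O$, $T_2$ and $T_3$. If all continue, player 1 picks $L$ with probability $p$, and $R$ otherwise. The payoffs at $O,T_2,T_3,L,R$ are
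\[
(2,3,3),\quad(0,1,2),\quad(1,2,1),\quad(4,4,0),\quad(3,0,4).
\]
For $p=0$, player 3 continues and player 2 stops. For $p=1$, player 3 stops and player 2 continues. Either way $O$ is optimal for player 1. For $\frac14<p<\frac34$, both opponents strictly prefer to continue, and player 1 could obtain $4$. So $W(O)$ is disconnected.
\end{example}

\section{A Method to Compute a Perfect $\gamma$-WSRE with a Given Outcome}

The reduction in Theorem~\ref{thm3} relies on payoff differences that are exponentially small relative to the range of the payoffs. This section shows that, for a fixed number of players, the tolerance $\gamma$ of Cao and Dang removes the difficulty.

\begin{definition}[\textbf{Perfect $\gamma$-WSRE}, Cao and Dang~\cite{CD}]
A totally mixed profile $\beta$, together with an auxiliary profile $\tilde\beta$, is an $\varepsilon$-perfect $\gamma$-WSRE if the following holds for all $h\notin Z$, $i=P(h)$ and $c,c'\in C(h)$. With $\Delta=u^i(\tilde\beta^i,\beta^{-i}|c')-u^i(\tilde\beta^i,\beta^{-i}|c)$, we have $\beta_h(c)\le\varepsilon$ if $\D^i(h|\beta)\Delta>\gamma$, and $\tilde\beta_h(c)=0$ if $\Delta>\gamma$. A perfect $\gamma$-WSRE is a limit point of such profiles as $\varepsilon\to0$.
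\end{definition}

\begin{theorem}\label{thmg}
Fix the number $n$ of players. Given a game with payoffs in $[0,1]$, a terminal history $z$ and a rational $\gamma\in(0,1)$, one can, in time polynomial in the input size and $1/\gamma$, either report correctly that $W(z)=\emptyset$ or find a perfect $\gamma$-WSRE that leads to $z$.
\end{theorem}

\begin{proof}
Let $\delta=1/\lceil5|H|/\gamma\rceil$. A \emph{labeling} consists of a profile $\beta$ and a state $(S_h,v_h)$ for each history $h$, where $S_h\subseteq N$ and $v_h\in\{0,\delta,\ldots,1\}^n$. We require that $\beta$ lead to $z$, that $S_\emptyset=N$, and that for $h\in Z$ the vector $v_h$ be the payoff vector rounded down to the grid. For $h\notin Z$ with $i=P(h)$ we require the following.
\begin{itemize}
\item[(a)] $\beta_h$ has at most $n+1$ positive entries, all multiples of $\delta/n$.
\item[(b)] $S_c=S_h$ if $\beta_h(c)>0$, and $S_c=S_h\setminus\{i\}$ otherwise.
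\item[(c)] $v^i_h=\max_cv^i_c$, and $|v^k_h-\sum_c\beta_h(c)v^k_c|\le2\delta$ for $k\ne i$.
\item[(d)] If $i\in S_h$ and $\beta_h(c)>0$, then $v^i_c=v^i_h$.
\end{itemize}

\noindent\textbf{A WSRE yields a labeling.} Let $\beta\in W(z)$. By Carath\'eodory's theorem, each support can be shrunk to at most $n+1$ successors without changing any value in (\ref{rec}). Let $v_h$ be $(V^k(h))_k$ rounded down to the grid. In each $\beta_h$, round all positive entries but one down to multiples of $\delta/n$, and give the freed mass, at most $\delta$, to the remaining one. Define the sets $S_h$ by (b). Then (a) and (c) hold. No support has grown, so (d) follows from (\ref{loc}).

\noindent\textbf{A labeling yields a perfect $\gamma$-WSRE.} By (c) and induction, the values of its profile satisfy $|V^k(h)-v^k_h|\le2\delta|H|$. By (b) and (d), $V^i(h)-V^i(c)\le4\delta|H|<\gamma$ whenever $i=P(h)$ and $\D^i(h|\beta)\beta_h(c)>0$. Mix every $\beta_h$ with weight $\varepsilon$ on the uniform distribution, and let $\tilde\beta$ consist of replies that are optimal in every subgame. By continuity, this is an $\varepsilon$-perfect $\gamma$-WSRE for all small $\varepsilon$.

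\noindent\textbf{Finding a labeling.} Working backwards, compute for each $h$ the states that extend to the whole subgame at $h$. To test a state, enumerate the vector $\beta_h$, which must follow $z$ if $h$ is a prefix of $z$, and the states of the at most $n+1$ successors in its support. Every other successor needs only some feasible state with $S_c=S_h\setminus\{i\}$ and $v^i_c\le v^i_h$, and at least one successor must attain equality. For fixed $n$ there are polynomially many cases. If no state with $S_\emptyset=N$ is feasible at the root, report $W(z)=\emptyset$.
\end{proof}

\section{Conclusion}

In games of perfect information without chance moves or ties, Nash equilibrium and sequential equilibrium have contractible components and easily recognized outcomes. WSRE shares both properties when there are two players. With three players its components need not be contractible, and its outcomes are NP-hard to recognize. With many players, every finite homotopy type occurs on an open set of payoffs. Listing all WSRE outcomes is therefore NP-hard already for three players, although backward induction finds one in linear time. We do not know whether a bounded number of players suffices for Theorem~\ref{thmn}(i), or whether the three-player decision problem belongs to NP.

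\end{document}
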